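\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Pure Nash Equilibria Need Not Exist\\ Under the Probabilistic Serial Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probabilistic serial (PS) rule divides houses among agents according to their reported rankings. The main theorem of Aziz et al.\ (IJCAI 2015) states that the resulting game always has a pure Nash equilibrium. We show that this theorem has no proof, simpler or otherwise, because it is false. Four expected utility maximizers and four houses suffice for a counterexample. We also give a counterexample with three expected utility maximizers and eight houses, and one with six lexicographic agents and ten houses. All three can be checked by hand. Finally, we give short proofs of weaker existence results that are known in substance. For acyclic preferences, a pure equilibrium exists in the different game where agents choose houses adaptively. In the original game, one exists for two agents with expected utility or lexicographic preferences, and for lexicographic agents who are at least as numerous as the houses.
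\end{abstract}

\section{Introduction}

An allocation rule that can be manipulated defines a game, and predictions about the rule are usually based on the equilibria of that game. The first thing to settle is whether there are any.

Our subject is the \emph{probabilistic serial (PS)} rule for the \emph{assignment problem}~\cite{BM,Kojima}. Every agent submits a ranking of the houses, and every house is treated as one unit of a divisible good. All agents then eat at unit speed, each from the highest house on his list that has not run out. The amount of a house that an agent eats is his probability of receiving it. Two standard ways for him to compare outcomes are by \emph{expected utility (EU)} and by the \emph{downward lexicographic (DL)} relation.

If houses do not outnumber agents, no DL agent gains by misreporting~\cite{BM,SV}. In general PS can be manipulated, and Aziz et al.~\cite{Manip} study the complexity of doing so. Ekici and Kesten~\cite{EK} show that equilibrium outcomes can lose the good properties of the truthful outcome. For sequential allocation, a discrete relative of PS, Aziz, Goldberg and Walsh~\cite{AGW} construct a pure Nash equilibrium (PNE) for additive utilities. For PS itself, Aziz, Gaspers, Mackenzie, Mattei, Narodytska and Walsh~\cite[Theorem~2]{Source} assert that a PNE exists whatever the numbers of agents and houses, and however the agents compare allocations. They support this with a sketch based on backward induction. The assertion also appears in~\cite{Early}. It is quoted in~\cite{SV}, and in~\cite{PoA} as the reason why the pure price of anarchy of PS is meaningful. We know of no other proof and of no earlier counterexample.

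The search for a simpler proof of this assertion leads to three questions. \emph{(i) Is it true, at least for EU or for DL? (ii) What does backward induction establish? (iii) Which cases have a short direct proof?}

\bigskip
\noindent\textbf{Contributions.}
We do not prove the asserted theorem: we refute it, for both of the relations studied in~\cite{Source}. For EU it fails with four agents and four houses (Theorem~\ref{th:eu}), and with three agents and eight houses (Theorem~\ref{th:three}). For DL it fails with six agents and ten houses (Theorem~\ref{th:dl}). In all three instances the preferences over houses are strict. Lemmas~\ref{lem:switch} and~\ref{lem:target} and Theorem~\ref{th:eu} already make up a complete refutation.

We then locate the invalid step of the published sketch. Its backward induction does work for an adaptive version of the game, where it needs no discretization of time (Theorem~\ref{th:adaptive}). Lastly, we give short proofs of two known cases of the assertion: two agents under EU or DL (Theorem~\ref{th:two}), and DL with no more houses than agents (Theorem~\ref{th:few}). Thus three is the least number of agents for which existence can fail under EU.

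\section{Preliminaries}

There are $n$ agents and $m$ houses. A \emph{report} is a strict ranking of all houses, and a \emph{profile} consists of one report per agent. An \emph{allocation} $p$ gives an agent a share $p(h)\in[0,1]$ of each house $h$. An EU agent has utilities $u(h)$ and maximizes $\sum_h u(h)p(h)$. A DL agent has a true ranking of the houses. Between two allocations, he prefers the one with more of the best house on which they differ.

\paragraph{Runs and Equilibria.}
The \emph{run} of a profile is the eating process described above. It lasts from time $0$ to time $m/n$. We write $t_h$ for the time at which house $h$ is \emph{finished}, and call $h$ \emph{available} at all earlier times. An agent leaves a house only when it is finished. He is \emph{free} at those moments and at time $0$. If he eats $h$ at some time, then his report ranks $h$ above every other house available at that time. We will often use this to read parts of the reports off a run. A profile is a PNE if no agent can obtain an allocation that he strictly prefers by changing only his own report.

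\begin{example}[A run]
Let agents $1,2,3,4$ report $(b,a,c,d)$, $(c,a,b,d)$, $(a,b,c,d)$ and $(a,d,b,c)$. Agents $3$ and $4$ finish $a$ at time $1/2$ and move to $b$ and $d$ respectively. Agents $1$ and $3$ finish $b$ at time $3/4$ and join agent $2$ at $c$. From $t_c=5/6$ onwards everybody eats $d$. With columns $a,b,c,d$, the allocations are
\[
\begin{pmatrix}
0&3/4&1/12&1/6\\
0&0&5/6&1/6\\
1/2&1/4&1/12&1/6\\
1/2&0&0&1/2
\end{pmatrix}.
\]
\end{example}

\paragraph{Tiered Preferences.}
We describe true preferences by lists of \emph{tiers}. For instance, an agent with the list
\[
7a+10b,\quad c,\quad d
\]
first maximizes $7p(a)+10p(b)$, breaks ties by $p(c)$, and then by $p(d)$. Every house lies in exactly one tier and has a positive integer coefficient. DL is the case in which every tier is a single house.

For our purposes tiered preferences are EU preferences. If there are $k$ tiers, give a house in the $j$th tier a utility equal to its coefficient times $K^{k-j}$. There are only finitely many profiles, so for large $K$ these utilities order all PS allocations exactly as the tiers do.

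\section{Nash Deviations}

To exclude every profile, we first restrict what agents can do in a PNE. The following lemma says that going to a house at once yields more of it than going later. Its idea comes from the incentive proofs of Bogomolnaia and Moulin~\cite{BM} and Schulman and Vazirani~\cite{SV}.

\begin{lemma}\label{lem:switch}
Suppose that agent $i$ is free at time $s$, house $h$ is available, and $i$ starts another house. Let him report instead the houses finished by time $s$ in their old order, then $h$, then the rest in any order. The run up to time $s$ is unchanged, and he receives either all of $h$ or strictly more of $h$ than before.
\end{lemma}

\begin{proof}
Before time $s$, agent $i$ ate only houses that are finished by $s$. Their order is preserved, so the runs agree up to $s$. Let $h$ be finished at time $t$ in the old run and $t'$ in the new one. His old share of $h$ is less than $t-s$ and his new share is $t'-s$. So we may assume $t'<t$.

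We claim that before $t'$, every house available in the old run is available in the new one. Otherwise, let $\tau<t'$ be the first time at which some house $x$ is finished in the new run but not in the old. Then $x\ne h$. Whenever an agent $j\ne i$ eats $x$ in the new run, he does so in the old run too, since there he chooses from a subset that contains $x$. Agent $i$ eats $x$ in the new run only before $s$. Hence the old run also finishes $x$ by time $\tau$, a contradiction.

By the claim, whenever an agent $j\neq i$ eats $h$ in the new run, he does so in the old run, where he continues until $t>t'$. If there is such an agent, the others together receive strictly less of $h$ in the new run. If there is none, $i$ receives all of $h$.
\end{proof}

Fix a run, and let agent $i$ have tiered preferences and be free at time $s$. A house $h$ available at $s$ is a \emph{target} of $i$ at $s$ if he receives nothing of any other house that is available at $s$ and lies in the tier of $h$ or an earlier tier. In particular, the best available house of a free DL agent is a target.

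\begin{lemma}\label{lem:target}
In a PNE, an agent with target $h$ at time $s$ starts $h$ at time $s$ or receives all of $h$. He must start $h$ at time $s$ if
\begin{enumerate}
\item[(i)] another agent eats $h$, or has $h$ as a target, at some time; or
\item[(ii)] $s\ge m/n-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the first statement failed, the deviation of Lemma~\ref{lem:switch} would increase his share of $h$. It would decrease no share in the same or an earlier tier, because each other house there is finished by $s$ or has share zero. So it would be profitable.

It follows that every agent receives a positive share of each of his targets. Under (i), then, our agent cannot receive all of $h$. Under (ii), a start after $s$ leaves too little time to eat a whole house.
\end{proof}

\section{Non-Existence of Pure Nash Equilibria}

If arbitrary relations between allocations are allowed, existence already fails for two agents and two houses. Equal reports give each agent half of each house, and different reports give each a whole house. When agent $1$ prefers the halves to either whole house and agent $2$ has the opposite preference, the game is matching pennies. These preferences are neither EU nor DL. The rest of this section shows that restricting to EU or DL does not rescue the assertion.

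\subsection{Expected Utility}

\begin{theorem}\label{th:eu}
There is an instance with four EU agents and four houses that has no PNE under the PS rule. Each agent's utilities are positive and pairwise distinct.
\end{theorem}

\begin{proof}
The tiers are as follows.
\begin{align*}
1:&\quad 7a+10b,\ c,\ d & 3:&\quad a,\ b,\ c,\ d\\
2:&\quad 6a+7c,\ b,\ d & 4:&\quad a,\ d,\ b,\ c
\end{align*}
Suppose that there is a PNE. As $m=n$, Lemma~\ref{lem:target}(ii) says that targets are always started at once. So agents $3$ and $4$ begin with $a$, and $t_a\le1/2$. Until $t_a$ every other house has at most two eaters, so none is finished before $a$. An agent who does not begin with $a$ therefore receives none of it. If this is agent $1$, then $b$ is a target for him at time $0$; if it is agent $2$, then $c$ is. Hence agent $1$ begins with $a$ or $b$, and agent $2$ with $a$ or $c$.

The targets determine the rest of the run. From time $t_a$, agents $1$ and $3$ eat $b$, agent $2$ eats $c$, and agent $4$ eats $d$. House $b$ is finished next, agents $1$ and $3$ move to $c$, and $c$ is finished before $d$. Table~\ref{tab:eu} shows the four possible runs.

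\begin{table}[ht]
\centering
\begin{tabular}{cccccccc}
\toprule
First houses & $t_a$ & $t_b$ & $t_c$ & $1$'s shares of $a,b$ & $2$'s shares of $a,c$ & $36v_1$ & $36v_2$\\
\midrule
$(b,c)$ & $1/2$ & $3/4$ & $5/6$ & $0,\ 3/4$ & $0,\ 5/6$ & 270 & 210\\
$(b,a)$ & $1/3$ & $2/3$ & $8/9$ & $0,\ 2/3$ & $1/3,\ 5/9$ & 240 & 212\\
$(a,a)$ & $1/4$ & $3/4$ & $11/12$ & $1/4,\ 1/2$ & $1/4,\ 2/3$ & 243 & 222\\
$(a,c)$ & $1/3$ & $5/6$ & $8/9$ & $1/3,\ 1/2$ & $0,\ 8/9$ & 264 & 224\\
\bottomrule
\end{tabular}
\caption{Runs indexed by the first houses of agents $1$ and $2$. Here $v_i$ is the value of agent $i$'s first tier.}
\label{tab:eu}
\end{table}

Each of these runs shows that the reports have the following property.
\begin{quote}
$(*)$ Agents $3$ and $4$ rank $a$ first. Among $b,c,d$, agents $1$ and $3$ report the order $b,c,d$, agent $2$ ranks $c$ first, and agent $4$ ranks $d$ first.
\end{quote}
Conversely, every profile satisfying $(*)$ produces a run in the table, and the row depends only on which of agents $1$ and $2$ rank $a$ first. Either of them can move $a$ to or from the top of his report while preserving $(*)$. So every row admits a profitable deviation, by the agent written above the arrow:
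\[
(b,c)\xrightarrow[210<212]{2}(b,a)\xrightarrow[240<243]{1}(a,a)
\xrightarrow[222<224]{2}(a,c)\xrightarrow[264<270]{1}(b,c).
\]
This is a contradiction.
\end{proof}

For explicit utilities one may take $K=10^5$. Indeed, a run has at most four phases between finishing times, and the length of each is a remaining amount divided by $1$, $2$, $3$ or $4$. So all shares are multiples of $12^{-4}$, and any $K>2\cdot12^4$ works. Since each of the finitely many profiles has a strictly profitable deviation, all sufficiently close utilities give counterexamples too.

\paragraph{The Gap in the Published Argument.}
The sketch in~\cite{Source} solves a game of perfect information and converts the equilibrium path into one ranking per agent. But the path is sustained by the agents' reactions to deviations, and the rankings need not reproduce those reactions. Table~\ref{tab:eu} illustrates this. Restrict play to its four runs and let agent $1$ choose first. Agent $2$ answers $b$ with $a$, and $a$ with $c$. Agent $1$ therefore compares $240$ with $264$, and the path is $(a,c)$. Once agent $2$ has submitted a ranking, he can no longer answer, and agent $1$ switches to $b$ for $270$.

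\subsection{Case of Three Agents}

With more houses, three agents are enough. In the next instance, the houses $x,y,w,z$ serve only to make the agents free at suitable times.

\begin{theorem}\label{th:three}
There is an instance with three EU agents and eight houses that has no PNE under the PS rule. Each agent's utilities are positive and pairwise distinct.
\end{theorem}

\begin{proof}
The tiers are as follows, and $m/n-1=5/3$.
\begin{align*}
1:&\quad x,\ y,\ w,\ 7a+9b,\ d,\ c,\ z\\
2:&\quad y,\ w,\ z,\ a,\ 2b+3c,\ d,\ x\\
3:&\quad x,\ z,\ a,\ c,\ b,\ d,\ y,\ w
\end{align*}
Suppose that there is a PNE.

\emph{Step 1: the opening.} We apply Lemma~\ref{lem:target}(i) repeatedly. Each target named in this step is available, since so far it has had at most one eater, for less than one unit of time.

Agents $1$ and $3$ begin with their common target $x$. House $y$ is a target of agent $2$ at time $0$ and of agent $1$ at $t_x\le1/2$, so they start it at these times. Thus $t_x=1/2$ and $t_y\le3/4$. Both then start $w$, so $t_w\le5/4$. House $z$ is a target of agent $3$ at time $1/2$ and of agent $2$ at $t_w$, so they start it at these times. It follows that $t_y=3/4$ and $t_w=5/4$. We get $t_z=4/3$ if agent $1$ joins them, and $t_z=11/8$ otherwise. Agents $2$ and $3$ then start $a$, so $t_a\le15/8$.

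At $t_a$ the houses $b,c,d$ are available and the other five are finished. Hence $t_a\ge5/3$, and from then on all targets are started at once.

\emph{Step 2: four possible runs.} If agent $1$ starts none of $b,c,d$ before $t_a$, then $t_a=5/3$, and he starts his target $b$ at that time. If he does start one of them before $t_a$, he stays there beyond $t_a$ and gets none of $a$. Then $b$ is a target for him at time $5/4$. He must start it by time $5/3$, so the house in question is $b$.

In either case agent $1$ is eating $b$ at time $t_a$, when agent $3$ starts his target $c$. Agent $2$ starts $b$ or $c$: if he started $d$, he would get none of $b$, and $c$ would be a target for him.

Next we show that agent $1$ does not start $z$ at time $5/4$. Suppose that he eats $z$ and then $a$. Moving $z$ to the end of his report raises his share of $a$ from $1/3$ to $5/12$, and changes nothing before time $5/4$ or after time $5/3$. Suppose instead that he eats $z$ and then $b$. By Lemma~\ref{lem:target} he gets all of $b$, so agent $2$ chooses $c$ at $t_a$. Agent $1$ finishes $b$ at time $7/3$ and gets at most $1/3$ of $d$. If he reports $x,y,w,b,d,\dots$, the others eat $z$, $a$ and $c$ until time $19/8$. He then finishes all of $b$ at time $9/4$ and gets $5/12$ of $d$. Both deviations are profitable.

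So agent $1$ starts $a$ or $b$ at time $5/4$, agent $2$ starts $b$ or $c$ at $t_a$, and the targets determine the rest. If agent $2$ chooses $b$, he moves on to $c$ and agent $1$ moves on to $d$. If he chooses $c$, then he and agent $3$ move on to $b$, provided that it is still available. The results are below, where $v_i$ is the value of agent $i$'s two-house tier.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Choices & $t_a$ & $1$'s shares of $a,b$ & $2$'s shares of $b,c$ & $96v_1$ & $96v_2$\\
\midrule
$(b,c)$ & $15/8$ & $0,\ 1$ & $0,\ 1/2$ & 864 & 144\\
$(b,b)$ & $15/8$ & $0,\ 13/16$ & $3/16,\ 13/32$ & 702 & 153\\
$(a,b)$ & $5/3$ & $5/12,\ 1/2$ & $1/2,\ 1/4$ & 712 & 168\\
$(a,c)$ & $5/3$ & $5/12,\ 2/3$ & $1/6,\ 1/2$ & 856 & 176\\
\bottomrule
\end{tabular}
\end{center}

\emph{Step 3: deviations.} Each of the following leaves the deviator's earlier tiers unchanged.
\begin{itemize}
\item In $(b,c)$, agent $1$ starts his target $d$ at time $9/4$, while $c$ is available. So he ranks $d$ above $c$. By reporting $y,w,z,a,b,c,\dots$, agent $2$ therefore obtains row $(b,b)$, and $153>144$.
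\item In $(b,b)$, let agent $1$ report $x,y,w,a,b,d,\dots$. The houses are finished in the same order, so the others make the same choices. This gives row $(a,b)$, and $712>702$.
\item In $(a,b)$, let agent $2$ report $y,w,z,a,c,b,\dots$. He gets half of $c$ and, wherever agent $3$ goes next, at least $1/6$ of $b$. He gains because $176>168$.
\item In $(a,c)$, let agent $1$ report $x,y,w,b,\dots$. The others eat $z$, $a$ and $c$ until time $19/8$, so he gets all of $b$, and $864>856$.\qedhere
\end{itemize}
\end{proof}

\subsection{Lexicographic Preferences}

A DL agent postpones his best available house only if he will still receive all of it. The next instance has two agents who each want to postpone a house in this way.

\begin{theorem}\label{th:dl}
There is an instance with six DL agents and ten houses that has no PNE under the PS rule.
\end{theorem}

\begin{proof}
The true rankings begin as follows and continue arbitrarily. Here $m/n-1=2/3$.
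\begin{align*}
1:&\quad h_1,a_1,b_3,z_2,\dots & 3,4:&\quad a_1,a_2,a_3,h_1,z_1,\dots\\
2:&\quad a_1,b_1,h_2,a_2,\dots & 5,6:&\quad b_1,b_2,b_3,h_1,z_2,\dots
\end{align*}
Suppose that there is a PNE. By Lemma~\ref{lem:target}(i) and induction, agents $3$ and $4$ stay together and always eat their best available house. So do agents $5$ and $6$. By the same lemma, agent $2$ eats $a_1$ and then whatever is left of $b_1$.

\emph{Step 1: three possible runs.} Agents $3$ and $4$ are done with $a_1,a_2,a_3$ by time $t_{a_1}+1$, and then turn to $h_1$ if it is available. Agent $1$ begins with $h_1$ or receives all of it, so he starts it by time $t_{a_1}$. His first house is therefore $h_1$, $b_1$ or $a_1$, and in the last two cases his second house is $h_1$. The corresponding values of $(t_{a_1},t_{b_1})$ are $(1/3,4/9)$, $(1/3,1/3)$ and $(1/4,5/12)$.

We claim that agent $2$ starts his target $h_2$ at $t_{b_1}$. If not, he must still receive all of $h_2$, so the house that he starts instead is finished by time $2/3$.

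Suppose that agent $1$ begins with $h_1$. By time $2/3$, the agents other than $2$ eat at most $2/3$ of any house outside $\{a_1,b_1\}$, and agent $2$ adds at most $2/9$. So no such house is finished in time.

Suppose now that agent $1$ begins with $b_1$ or $a_1$. Then he must be alone at $h_1$ until $t_{a_1}+1$. So agent $2$ does not choose $h_1$. Nor does he choose $a_2$, which would bring agents $3$ and $4$ to $h_1$ too early. If agent $1$ begins with $b_1$, choosing $b_2$ would do the same to agents $5$ and $6$. If agent $1$ begins with $a_1$, then $b_2$ lasts until at least time $3/4$. At any other house agent $2$ would be alone until at least time $3/4$. This proves the claim.

The finishing times are therefore as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Agent $1$'s first house & $t_{a_1}$ & $t_{b_1}$ & $t_{a_2}$ & $t_{b_2}$ & $t_{h_1}$\\
\midrule
$h_1$ & $1/3$ & $4/9$ & $5/6$ & $17/18$ & $1$\\
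$b_1$ & $1/3$ & $1/3$ & $5/6$ & $5/6$ & $4/3$\\
$a_1$ & $1/4$ & $5/12$ & $3/4$ & $11/12$ & $5/4$\\
\bottomrule
\end{tabular}
\end{center}

\emph{Step 2: agent $1$ deviates from the first two runs.} In these runs he gets none of $a_1$. Put $L_1=\{a_1,b_1\}$ and $L_2=\{a_2,b_2\}$. Besides the first choices, both runs show the following about the reports.
\begin{itemize}
\item Outside $L_1$, the top house is $h_2$ for agent $2$, $a_2$ for agents $3,4$, and $b_2$ for agents $5,6$.
\item Outside $L_1\cup L_2$, the top house is $a_3$ for agents $3,4$, and $b_3$ for agents $5,6$.
\end{itemize}
Let agent $1$ report $a_1,h_1,\dots$. He starts $h_1$ at time $1/4$, and nothing outside $L_1$ is touched earlier. Let $\tau$ be the first time at which a house outside $L_1\cup L_2$ is finished. Before $\tau$, the only such houses that are eaten are $h_1$ by agent $1$, $h_2$ by agent $2$, $a_3$ by agents $3,4$, and $b_3$ by agents $5,6$. The last two are untouched until a house of $L_2$ is finished. That takes until at least time $3/4$, since up to then each house of $L_2$ has at most two eaters. Hence $\tau\ge5/4$. Agent $1$ thus gets all of $h_1$ and $1/4$ of $a_1$, which is an improvement.

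\emph{Step 3: agent $2$ deviates from the third run.} In this run he gets none of $a_2$. At time $5/4$, agents $3,4$ start $z_1$, and agent $1$ joins agents $5,6$ at his target $b_3$. These three finish $b_3$ at time $49/36$ and start $z_2$. House $h_2$ is still available then, as agent $2$ started it at time $15/36$. Thus, among $b_3,z_1,z_2,h_2$, agents $3,4$ rank $z_1$ first, while agents $1,5,6$ rank $b_3$ first and $z_2$ second.

Let agent $2$ report $a_1,b_1,a_2,h_2,\dots$. His shares of $a_1$ and $b_1$ are unchanged. He gets $2/9$ of $a_2$ and starts $h_2$ at time $23/36$. On leaving $a_2$ and $b_2$, the two pairs see the same available houses as before. So agents $3,4$ eat $a_3$ until time $41/36$, and agents $5,6$ start $b_3$ at time $33/36$. At time $41/36$ the available houses are $h_1,b_3,z_1,z_2,h_2$. Of $b_3$ there is $5/9$ left, and $z_1,z_2$ are untouched.

Nobody joins agent $2$ at $h_2$ until $z_1$ or $z_2$ is finished. Up to that point, and while he is at $h_2$, only agents $3,4$ eat $z_1$, and only agents $1,5,6$ eat $b_3$ and then $z_2$. Finishing $z_1$ thus takes at least $1/2$ more time, and finishing $z_2$ takes at least $(5/9+1)/3>1/2$. So agent $2$ is alone at $h_2$ until time $59/36$ and receives all of it. His deviation is profitable.
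\end{proof}

\section{Existence of Pure Nash Equilibria}

The assertion becomes true if we change the game or suitably restrict the instances.

\subsection{Adaptive Choices}

In the \emph{adaptive eating game} no rankings are submitted. Whenever some agents are free and houses remain, these agents each choose an available house, in order of index and knowing all earlier choices. An agent eats his chosen house at unit speed until it is finished. The next proof uses the idea of~\cite{Source}, but has a move only when an agent is free. No common time step is needed.

\begin{theorem}\label{th:adaptive}
For all $n$ and $m$, if every agent's strict preference over allocations is acyclic, the adaptive eating game has a pure subgame perfect equilibrium.
\end{theorem}

\begin{proof}
No agent chooses a house twice, so the game tree has depth at most $nm$ and is finite. Extend each agent's relation to a linear order on his finitely many possible allocations. A finite game of perfect information with linearly ordered outcomes has a pure subgame perfect equilibrium, by backward induction~\cite{Kuhn}. Any deviation that is profitable for an original relation would also be profitable for its extension.
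\end{proof}

\subsection{Case of Two Agents}

We return to the game of reported rankings. The next statement and the profile used for it, the \emph{threat profile}, are from~\cite[Theorem~5 and Corollary~1]{Source}. We verify the equilibrium by one counting argument, which covers EU and DL together and uses no results about best responses.

\begin{theorem}\label{th:two}
For two agents with strict rankings, some profile yields the truthful assignment and is a PNE both for DL and for all utilities consistent with the rankings.
\end{theorem}

\begin{proof}
The truthful run proceeds in rounds. In each round the agents share one house or eat one whole house each. Let $B_j$ be the set of houses eaten in round $j$. Let each agent report $B_1,B_2,\dots$ in this order, with the house that he eats placed first within each set. This profile reproduces the truthful run.

Let $U$ consist of the $k$ best houses of agent $i$, where $k\ge1$. Let $j$ be the last round in which he eats from $U$, and put $S=B_1\cup\dots\cup B_j$. A truthful agent eats from $U$ until it is exhausted, so $U\subseteq S$ and his total share of $U$ is $|S|/2$. Whatever he reports, the other agent eats from $S$ until it is exhausted. So agent $i$ never gets more than $|S|/2$ of $S$, and hence of $U$.

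Thus no deviation increases his total share of his $k$ best houses, for any $k$. This rules out a DL improvement. His expected utility is a constant plus a nonnegative combination of these totals, so it also rules out an EU improvement.
\end{proof}

\subsection{Case of Few Houses}

The last statement is a consequence of the known incentive properties of PS~\cite{BM,SV}. It also follows directly from Lemma~\ref{lem:switch}.

\begin{theorem}\label{th:few}
If $m\le n$ and all agents are DL agents, the truthful profile is a PNE.
\end{theorem}

\begin{proof}
Suppose that a misreport of agent $i$ changes the run. The first change occurs at a time $s$ when he is free and does not start his best available house $h$. All better houses are finished by then, so his shares of them are the truthful ones. Since $m/n\le1$, he does not receive all of $h$. By Lemma~\ref{lem:switch}, starting $h$ at time $s$ gives him strictly more of it. The run in which he does so agrees with the truthful run until $h$ is finished. Hence the misreport makes him worse off.
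\end{proof}

\section{Conclusions}

The PS rule can fail to have a PNE under both EU and DL. Under EU this happens even with equally many agents and houses, and the guarantee for two agents does not extend to three. Statements about every PNE, such as the price of anarchy upper bound in~\cite{PoA}, are not contradicted, but they are vacuous on some instances. Mixed equilibria for EU agents still exist, since the game is finite.

We have not determined whether EU agents always have a PNE when there are three houses, or how few DL agents a counterexample needs. The complexity of deciding whether a given instance has a PNE is a further natural question.

\begin{thebibliography}{10}

\bibitem{Source}
H.~Aziz, S.~Gaspers, S.~Mackenzie, N.~Mattei, N.~Narodytska, and T.~Walsh.
Equilibria under the probabilistic serial rule.
In \emph{Proc.\ 24th IJCAI}, pages 1105--1112, 2015. Theorem numbers refer to arXiv:1502.04888.

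\bibitem{Manip}
H.~Aziz, S.~Gaspers, S.~Mackenzie, N.~Mattei, N.~Narodytska, and T.~Walsh.
Manipulating the probabilistic serial rule.
In \emph{Proc.\ 14th AAMAS}, 2015. arXiv:1501.06626.

\bibitem{Early}
H.~Aziz, S.~Gaspers, N.~Mattei, N.~Narodytska, and T.~Walsh.
Strategic aspects of the probabilistic serial rule for the allocation of goods.
arXiv:1401.6523, 2014.

\bibitem{AGW}
H.~Aziz, P.~Goldberg, and T.~Walsh.
Equilibria in sequential allocation.
arXiv:1705.09444, 2017.

\bibitem{BM}
A.~Bogomolnaia and H.~Moulin.
A new solution to the random assignment problem.
\emph{Journal of Economic Theory}, 100(2):295--328, 2001.

\bibitem{PoA}
G.~Christodoulou, A.~Filos-Ratsikas, S.~K.~S.~Frederiksen, P.~W.~Goldberg, J.~Zhang, and J.~Zhang.
Social welfare in one-sided matching mechanisms.
arXiv:1502.03849, 2015.

\bibitem{EK}
\"O.~Ekici and O.~Kesten.
An equilibrium analysis of the probabilistic serial mechanism.
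Technical report, \"Ozye\u{g}in University, 2012.

\bibitem{Kojima}
F.~Kojima.
Random assignment of multiple indivisible objects.
\emph{Mathematical Social Sciences}, 57(1):134--142, 2009.

\bibitem{Kuhn}
H.~W.~Kuhn.
Extensive games and the problem of information.
In \emph{Contributions to the Theory of Games II}, pages 193--216. Princeton University Press, 1953.

\bibitem{SV}
L.~J.~Schulman and V.~V.~Vazirani.
Allocation of divisible goods under lexicographic preferences.
arXiv:1206.4366, 2012.

\end{thebibliography}

\end{document}
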